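# Concavity of Call Center Service Levels: A Counterexample and a Many-Server Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based cutting plane methods for call center staffing rest on the hypothesis that each period's service level is concave in the vector of staffing levels. Atlason, Epelman, and Henderson (2004) conjectured that this holds in the $M(t)/M/s(t)$ queue once staffing is high enough. We disprove the conjecture, and then prove that large systems satisfy it approximately. Our positive results assume time-varying Poisson arrivals at a rate of order $n$, a waiting time target of $O(n^{-1/2})$, and service times with a bounded density. Abandonment is either absent or exponential, at a rate not exceeding the service hazard rate. Over the staffing plans that keep the instantaneous service level at or above $1/2$, each period's service level is within $n^{-1/4}$ of a jointly concave function. With this floor as a constraint, the feasible set is convex up to $n^{1/4}$ agents per period. A cutting plane method then finds, with high probability and in time polynomial in $n$ and the size of the tour data, a feasible schedule within $n^{3/8}$ of the optimal cost. These bounds omit factors polynomial in $\log n$ and in the other parameters, including the number of periods. Without a floor, approximating the optimal cost to within $n$ is NP-hard.

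**Keywords:** call centers, concavity, cutting planes, many-server queues, Ehrhard's inequality

## 1. Introduction

In this paper we ask when staffing a call center with time-varying demand is a convex problem. Atlason, Epelman, and Henderson (2004), hereafter AEH, minimize the cost of a schedule subject to a service level constraint in every period. Understaffing one period leaves a queue for the next, so each service level depends on several staffing levels. AEH evaluate these functions by simulation and replace them by cuts, which are valid if the functions are jointly concave. Their conjecture 11 asserts that concavity holds above some staffing vector.

Later work has kept a hypothesis of this kind. Atlason, Epelman, and Henderson (2008) weaken it to pseudoconcavity, and Cezik and L'Ecuyer (2008) use the cuts heuristically in multiskill centers. Ingolfsson et al. (2010) constrain the service level at every instant and also generate cuts heuristically. Convexity theorems are available for a single staffing level in steady state (Dyer and Proll, 1977; Armony, Plambeck, and Seshadri, 2009). We know of no such theorem for transient service levels as functions of several staffing levels.

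A second line of work studies large systems. When the arrival rate is of order $n$, the staff needed beyond the offered load is of order $\sqrt n$ (Halfin and Whitt, 1981), so the natural goal is an error of $o(\sqrt n)$. Borst, Mandelbaum, and Reiman (2004) attain it for stationary systems. Jennings et al. (1996) and Feldman et al. (2008) construct time-varying staffing functions with stable performance, but do not minimize cost over a set of tours.

Our main contribution is to show that the conjecture, although false, holds approximately in large systems, on a region with a simple description: *the instantaneous service level must be at least one half*. We assume Poisson arrivals, a waiting time target on the Halfin–Whitt scale, and a bounded service time density whose hazard rate is at least the exponential abandonment rate. The hazard rate condition is vacuous when nobody abandons.

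Under these assumptions, adding the floor of one half to the staffing problem makes it solvable to within $o(\sqrt n)$ by a polynomial-time cutting plane method, for any set of tours. Some floor is needed, because the problem as AEH pose it is NP-hard to approximate even to within $n$.

The proof joins two known tools. The first is the convolution equation of Reed (2009), extended to abandonment by Mandelbaum and Momčilović (2012), which expresses a many-server queue through its infinite-server counterpart. We observe that in the Gaussian version of this equation the sample paths giving a timely answer form a convex set, and that a change in staffing merely translates the set.

The second tool is the inequality of Ehrhard (1983). Its consequence for translates of a convex set is known; see, e.g., lemma 3.1 in Fogarty (2026). Concavity of probability functions on suitable regions is also a theme in chance-constrained programming (Prékopa, 1995; Laguel et al., 2021).

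Section 2 states the model and section 3 disproves the conjecture. Section 4 proves exact concavity in a Gaussian model, and section 5 transfers it to the queue. The algorithm is in section 6, the hardness result in section 7, and open questions in section 8.

## 2. The staffing problem

In this section we describe the queue, the optimization problem and the large-system assumptions.

### 2.1. Formulation and notation

There are $p$ periods $J_i=[t_{i-1},t_i)$, where $t_i=i\Delta$ and $T=p\Delta$. The system starts empty, and calls arrive in a Poisson process of rate $\lambda(t)$. Service times are independent with distribution $F$, density $f$ and tail $\bar F=1-F$. Waiting callers abandon independently at rate $\theta\ge0$. A *plan* is a vector $y\in\mathbb Z_+^p$. We identify any $y\in\mathbb R^p$ with the step function equal to $y_i$ on $J_i$ and to $y_p$ from $T$ on.

Let $X_t(u)$ be the number of calls that arrived before $t$ and are present at time $u\ge t$. A call arriving at $t$ is offered service at the first $u\ge t$ with $X_t(u)<y(u)$. This is the discipline of AEH: service is first come, first served, and calls in progress are completed when staffing drops.

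Fix a waiting time target $0\le\tau<\Delta$. The *instantaneous service level* $P_t(y)$ is the probability that a call arriving at $t$ is offered service by $t+\tau$. Put $I_i=(t_{i-1},t_i-\tau)$ and $I=\bigcup_i I_i$. Calls arriving in $I$ have their deadline in their own period, so

$$P_t(y)=P[X_t(t+\tau)<y_i],\qquad t\in I_i .$$

The *service level* $r^i(y)$ is the expected number of period $i$ calls answered within $\tau$, divided by the expected number of period $i$ calls. The function $g^i$ of AEH is an increasing affine function of $r^i$.

Let $A$ be the 0–1 matrix of tours, with no zero row, and let $c\ge0$ be their costs. Apart from a compactness constraint on $x$, which we omit, the problem of AEH is

$$\begin{array}{ll}\min\ c^Tx&\\ \text{subject to}&Ax\ge y,\\ &r^i(y)\ge l^i,\quad i=1,\dots,p,\\ &x,y\ge0\text{ and integer.}\end{array}\tag{1}$$

We will add the *floor*

$$P_t(y)\ge l^0\qquad\forall t\in I.\tag{2}$$

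Taking $l^1=\dots=l^p=0$ gives the problem with instantaneous constraints only.

Let $X(t)$, $Q(t)$ and $B(t)$ be the numbers of calls present, waiting and in service. Let $Z(t)$ be the number that would be present with infinitely many agents. It is Poisson with mean

$$m(t)=\int_0^t\lambda(a)\bar F(t-a)\,da,$$

the offered load. We write $\bar m_i=\sup_{J_i}m$, $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the supremum norm and $*$ for convolution on $[0,T]$.

### 2.2. Large systems

The following assumption is in force in sections 4–6.

**Assumption 1.** There are integers $n$ and $K\ge2$ such that:

1. $n/K\le\lambda(t)\le Kn$ for all $t$, and $\tau\le K/\sqrt n$.
2. Each of $p$, $T$, $1/\Delta$, $\theta$, $\sup f$ and $\max_jc_j$ is at most $K$.
3. The kernel $\kappa:=f-\theta\bar F$ is nonnegative.
4. $l^0\ge1/2$, and $l^0,\dots,l^p\le1-1/K$.
5. $n\ge K^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

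The function $\lambda$ may otherwise depend on $n$ in any way. In particular the load may stay within $O(\sqrt n)$ of the staffing level for many periods, in which case the dependence between periods persists as $n$ grows. For exponential service at rate $\mu$, condition 3 says that $\theta\le\mu$.

We write $a\lesssim b$ if $a\le(K\log n)^Cb$ for an absolute constant $C$. The constant $C_0$ is chosen last, so that each such factor is below any fixed power of $n$ that we need. An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-2})$. Conditions 1 and 2 give

$$|m'|\le Kn,\qquad m\le K^2n,\qquad \bar m_i\ge \frac n{4K^2},\tag{3}$$

the last because $\bar F\ge1/2$ on $[0,1/(2K)]$.

## 3. A counterexample to the conjecture

In this section we show that not even quasiconcavity holds above any staffing vector. The hypotheses cover the numerical example of AEH, started empty.

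**Theorem 1.** Suppose that service is exponential with rate $\mu$, that $\theta=0$, $p\ge2$ and $0<\tau<\Delta$, and that $\lambda$ is bounded, positive and nondecreasing on $J_1$. For every $y^0$ there are plans $y,y',y''\ge y^0$, with $y$ on the segment joining $y'$ and $y''$, such that

$$r^1(y)<\min\{r^1(y'),r^1(y'')\}.$$

*Proof.* Let $L(y)$ be the expected number of first-period calls answered late. It depends only on $(y_1,y_2)$, so we fix the other coordinates. Choose a nonnegative integer $k\ge y_2^0$ and a positive integer $j$ with $2/j<e^{-\mu\tau}$. For a large multiple $d$ of $j$, put

$$y'=(d,k),\qquad y''=(d-3j,\,k+2d),\qquad y=(d-3,\,k+2d/j).$$

Then $y=(1-1/j)y'+y''/j$. Let $\chi_d=m(\Delta)^d/d!$. Note that $m(t)=\int_0^t\lambda(t-u)e^{-\mu u}du$ is strictly increasing on $[0,\Delta]$.

Let $N$ be the number of first-period calls and $\Lambda=EN$. If any of them waits, the first to do so finds exactly $y_1$ calls in the infinite-server system. So for $s\le\Delta$, the probability that some call arriving by $s$ waits is at most

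$$\int_0^s\lambda(t)P[Z(t)=y_1]\,dt\le\Lambda\, m(s)^{y_1}/y_1!.$$

Also $E[N;N>2d]\le\Lambda^{2d+1}/(2d)!=o(\chi_d)$. Taking $s=\Delta$ gives $L(y')=O(d\chi_d)$.

Under $y''$, if $N\le2d$ then every first-period call starts by time $\Delta$, so only calls arriving before $\Delta-\tau$ can be late. Hence

$$L(y'')\le 2d\Lambda\frac{m(\Delta-\tau)^{d-3j}}{(d-3j)!}+o(\chi_d)=o(\chi_d).$$

Finally, consider the event that $Z(\Delta)=d-2$ and that more than $y_2$ of these calls remain in the infinite-server system at $\Delta+\tau$. Given $Z(\Delta)=d-2$, the number remaining is binomial with success probability $e^{-\mu\tau}>2/j$. The event therefore has probability $(1-o(1))P[Z(\Delta)=d-2]$, which is of order $d^2\chi_d$.

No call leaves the actual system sooner than it leaves the infinite-server system. On this event, then, the last of the $d-2$ calls has at least $y_1$ predecessors present until $\Delta$, and at least $y_2$ until $\Delta+\tau$. It is late under $y$. Thus $L(y)>\max\{L(y'),L(y'')\}$ for large $d$. □

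By the strong law of large numbers, the sample averages eventually satisfy the same strict inequality. Both parts of conjecture 11 in AEH are therefore false. The failure comes from very rare events, which leaves room for an approximate statement.

## 4. Concavity in a Gaussian model

In this section we replace $Z$ by a Gaussian process and prove that the resulting service levels are exactly concave above one half.

### 4.1. The model

Let $\mathcal W$ be Gaussian white noise in the arrival time $a$ and service time $v$, with intensity $\lambda(a)f(v)$. Put

$$\Gamma(t)=\mathcal W\{a\le t\}-\mathcal W\{a+v\le t\}.$$

For $s\le t$, the covariance of $\Gamma(s)$ and $\Gamma(t)$ is $\int_0^s\lambda(a)\bar F(t-a)\,da\ge0$, as it is for $Z$. Each of the two terms is a Brownian motion on a clock of speed at most $Kn$. So we may take $\Gamma$ continuous, and

$$P[\|\Gamma\|>x]\le4e^{-x^2/(8K^2n)}.\tag{4}$$

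**Lemma 2.** For bounded measurable $\xi$ on $[0,T]$, the equation $U=\xi+\kappa*U^+$ has a unique bounded solution $U=\Psi\xi$. For each $t$, the map $\xi\mapsto\Psi\xi(t)$ is nondecreasing and convex. Moreover,

$$|\Psi\xi-\Psi\xi'|(t)\le|\xi-\xi'|(t)+5K^3\int_0^T|\xi-\xi'|,\tag{5}$$

$$(\Psi\xi)^+(t)\le\xi^+(t)+5K^3\int_0^T\xi^+.\tag{6}$$

*Proof.* Since $\kappa$ is bounded, the Picard iterates $U_0=\xi$, $U_{j+1}=\xi+\kappa*U_j^+$ converge uniformly to the unique solution. Since $\kappa\ge0$, every iterate is nondecreasing and convex in $\xi$, and so is the limit.

The difference $D=|\Psi\xi-\Psi\xi'|$ satisfies $D\le|\xi-\xi'|+f*D$. Iterating gives (5), provided $\sum_{j\ge1}f^{*j}\le5K^3$ on $[0,T]$. This sum is at most $K\sum_{j\ge0}F^{*j}(T)$. The renewal function $\sum_{j\ge0}F^{*j}$ is subadditive and is at most 2 at $1/(2K)$, so it is at most $5K^2$ at $T$. Finally, (6) follows from $\Psi\xi\le\Psi(\xi^+)$, $\Psi0=0$ and (5). □

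For $y\in\mathbb R^p$ put $U_y=\Psi(m+\Gamma-y)$, which is our model of $X-y$. Let $b(t)=\int_t^{t+\tau}\lambda\le K^2\sqrt n$. For $t\in I$ and $1\le i\le p$ define

$$\tilde P_t(y)=P[U_y(t+\tau)\le b(t)],\qquad \tilde r^i(y)=\frac{\int_{I_i}\lambda(t)\tilde P_t(y)\,dt}{\int_{I_i}\lambda(t)\,dt},$$

and the sets

$$\begin{aligned}
\mathcal H&=\{y:\ \tilde P_t(y)\ge1/2\ \ \forall t\in I\},\\
\mathcal C&=\{y:\ \tilde P_t(y)\ge l^0\ \ \forall t\in I,\quad \tilde r^i(y)\ge l^i\ \ \forall i\},\\
\mathcal Y&=\{y:\ y_i\ge\bar m_i-3K^2\sqrt n\ \ \forall i\}.
\end{aligned}$$

Because $\Psi\xi=\xi$ when $\xi\le0$, we have

$$\tilde P_t(y)\ge P\big[\|\Gamma\|\le\min_i(y_i-\bar m_i)\big].\tag{7}$$

By (4) and (6), w.h.p.

$$\|\Gamma\|+\sup_{y\in\mathcal Y}\|U_y^+\|\lesssim\sqrt n.\tag{8}$$

**Lemma 3.** Let $t\in I$. Then $0<\tilde P_t(y)<1$ for all $y\in\mathbb R^p$. For $y\in\mathcal Y$ and $x\ge1$,

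$$P[\,|U_y(t+\tau)-b(t)|\le x\,]\lesssim x/\sqrt n.$$

*Proof.* Put $s=t+\tau\in J_i$ and $\zeta=\Gamma(s)/\sqrt{m(s)}$. Write $\Gamma=\zeta\phi+\Gamma^\perp$, where $\Gamma^\perp$ is independent of $\zeta$ and $\phi(u)=\operatorname{Cov}(\Gamma(u),\zeta)\ge0$. Given $\Gamma^\perp$, lemma 2 shows that $U_y(s)$ equals $\zeta\sqrt{m(s)}$ plus a nondecreasing function of $\zeta$. This proves the first claim, and bounds the probability in the second by $2x/\sqrt{2\pi m(s)}$.

That bound suffices if $m(s)\ge n/(8K^2)$. Otherwise (3) and (8) give, w.h.p.,

$$U_y(s)\le m(s)-y_i+\|\Gamma\|+\|U_y^+\|<-\sqrt n .$$

This settles the case $x\le\sqrt n$, and the case $x>\sqrt n$ is trivial. □

### 4.2. Concave service levels

Let $\Phi$ be the standard normal distribution function. We use Ehrhard's inequality in the following form (Ehrhard, 1983; see theorem 3.1 in Latała, 2002).

**Theorem 4.** Let $\Gamma$ be a centered Gaussian element of a separable Banach space, and let $0<\alpha<1$. Let $E_0,E_1$ be convex Borel sets with $0<P[\Gamma\in E_j]<1$, and let $E$ be a Borel set containing $(1-\alpha)E_0+\alpha E_1$. Then

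$$\Phi^{-1}(P[\Gamma\in E])\ge(1-\alpha)\Phi^{-1}(P[\Gamma\in E_0])+\alpha\Phi^{-1}(P[\Gamma\in E_1]).$$

**Theorem 5.** Under assumption 1:

1. For every $t\in I$, the function $\Phi^{-1}\circ\tilde P_t$ is nondecreasing and concave on $\mathbb R^p$.
2. The sets $\mathcal C\subseteq\mathcal H$ are nonempty, closed, convex and closed under increasing coordinates. Every $\tilde P_t$ and every $\tilde r^i$ is nondecreasing and concave on $\mathcal H$.
3. If $\tilde P_t(y)\ge1/4$ for all $t\in I$, then for $s\ge0$ and $t\in I$,
$$1-\tilde P_t(y+s\mathbf 1)\le e^{-s/(8K\sqrt n)}\big(1-\tilde P_t(y)\big),\tag{9}$$
and the same inequality holds for each $\tilde r^i$.

*Proof.* 1. Let $E(y)=\{w\in C[0,T]:\Psi(m+w-y)(t+\tau)\le b(t)\}$, so that $\tilde P_t(y)=P[\Gamma\in E(y)]$. By lemma 2 these sets are closed and convex, they increase with $y$, and

$$(1-\alpha)E(y)+\alpha E(y')\subseteq E\big((1-\alpha)y+\alpha y'\big).$$

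Apply lemma 3 and theorem 4.

2. The set $\mathcal H$ is defined by the inequalities $\Phi^{-1}\circ\tilde P_t\ge0$, so it is closed and convex. Since $\Phi$ is increasing and concave on $[0,\infty)$, each $\tilde P_t$ is concave on $\mathcal H$, and so are the averages $\tilde r^i$. The other claims follow from monotonicity, (4) and (7).

3. The function $s\mapsto\Phi^{-1}(\tilde P_t(y+s\mathbf 1))$ is concave. By (4) and (7) its slope at infinity is at least $1/(2K\sqrt n)$, so its slope is at least this everywhere. The normal hazard rate exceeds $1/4$ on $[\Phi^{-1}(1/4),\infty)$, which gives (9). Averaging gives the claim for $\tilde r^i$. □

The threshold $1/2$ for concavity of $\tilde P_t$ cannot be lowered. With exponential service and $\theta=\mu$, the kernel vanishes and $\tilde P_t$ is $\Phi$ of an increasing affine function of $y_i$. It is then strictly convex in $y_i$ wherever it is below $1/2$.

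## 5. Approximate concavity in the queue

In this section we transfer theorem 5 to the queue. The decomposition follows Reed (2009). We give a full proof because we need an error bound that is uniform over plans and that accounts for agents who finish calls after staffing drops.

### 5.1. An error bound for the Gaussian model

We use the theorem of Komlós, Major, and Tusnády in the following form (Ethier and Kurtz, 1986, section 7.5). A unit rate Poisson process $\Pi$ and a standard Brownian motion $W$ can be coupled so that, for an absolute constant $C$ and all $S\ge2$ and $x>0$,

$$P\Big[\sup_{s\le S}|\Pi(s)-s-W(s)|>C\log S+x\Big]\le Ce^{-x/C}.$$

**Lemma 6.** The calls can be coupled with $\Gamma$ so that $\|Z-m-\Gamma\|\lesssim n^{1/4}$ w.h.p.

*Proof.* Divide $[0,T]$ into $\lceil\sqrt n\rceil$ equal cells with endpoints $u_j$. For $u\ge u_j$ put $m_j(u)=\int_{u_{j-1}}^{u_j}\lambda(a)\bar F(u-a)\,da$. Take independent copies $(\Pi_j,W_j)$ of the coupling above. The vectors

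$$\Big(\sum_{j\le k}\Pi_j(m_j(u_k))\Big)_k\qquad\text{and}\qquad\Big(\sum_{j\le k}W_j(m_j(u_k))\Big)_k$$

have the laws of $(Z(u_k))_k$ and $(\Gamma(u_k))_k$. For the first, the departure times of the calls from different cells form independent Poisson processes. For the second, compare covariances. Generate the calls and $\Gamma$ from their conditional laws given these vectors.

At a grid point, $Z-m-\Gamma$ is a sum of at most $\lceil\sqrt n\rceil$ independent centered variables with subexponential norm $O(\log n)$. By Bernstein's inequality it is $\lesssim n^{1/4}$ at all grid points w.h.p.

Each of $Z-m$ and $\Gamma$ is a difference of two processes, compensated Poisson or Brownian, whose clocks advance by at most $K^2\sqrt n$ in a cell. By the exponential maximal inequality, all their oscillations within cells are $\lesssim n^{1/4}$ w.h.p. □

**Lemma 7.** Fix a plan. Put $M=X-Z-\kappa*Q$, $V=\int_0^TQ$ and $\eta=n^{-1/4}$. For every $t\le T$,

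$$E\exp\big(\eta|M(t)|-24K\eta^2V\big)\le2.$$

*Proof.* Condition on the arrival times $a_j$. Let $v_j$, $\pi_j$ and $w_j$ be the service time, patience and offered wait of call $j$. Write $E_j$ for expectation given also $(v_i,\pi_i)_{i<j}$, which determine $w_j$.

For $a_j\le t$ put $s=t-a_j$, $w=\min(w_j,s)$ and $\omega_j=\min(w,\pi_j)$. Thus $\omega_j$ is the time that call $j$ has spent waiting by $t$, and $\sum_j\omega_j\le V$. We have $M(t)=\sum_jD_j$, where

$$D_j=1\{j\text{ is present at }t\}-1\{v_j>s\}-\int_0^{\omega_j}\kappa(s-u)\,du .$$

The conditional probability that $j$ is present at $t$ is

$$e^{-\theta w}\bar F(s-w)=\bar F(s)+\int_0^we^{-\theta u}\kappa(s-u)\,du,\tag{10}$$

as differentiation in $w$ shows. Hence $E_jD_j=0$.

The two indicators differ only if $\pi_j\le w$, or if $\pi_j>w$ and $s-w<v_j\le s$. The probability of this is at most

$$1-e^{-\theta w}+Kwe^{-\theta w}\le2KE_j\omega_j .$$

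The integral in $D_j$ lies in $[0,\min(1,K\omega_j)]$. So $|D_j|\le2$ and $E_jD_j^2\le6KE_j\omega_j$.

Let $x_j=\pm\eta D_j-24K\eta^2\omega_j$. By assumption 1, $|x_j|\le1$ and $E_jx_j^2\le24K\eta^2E_j\omega_j=-E_jx_j$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $E_je^{x_j}\le1$. Iterate over $j$ and add the bounds for the two signs. □

**Lemma 8.** There is an $\varepsilon$, depending only on $n$ and $K$, with $n^{-1/4}\le\varepsilon\lesssim n^{-1/4}$, such that every plan $y\in\mathcal Y$ satisfies

$$|P_t(y)-\tilde P_t(y)|\le\varepsilon\quad\forall t\in I,\qquad |r^i(y)-\tilde r^i(y)|\le\varepsilon\quad\forall i.$$

*Proof.* We use the coupling of lemma 6 and work on the intersection of $O(p)$ events that hold w.h.p.

Let $B_+=(B-y)^+$ count the calls in service beyond the staffing level. Whenever a call is waiting we have $B\ge y$, so $(X-y)^+=Q+B_+$. The definition of $M$ then gives

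$$X-y=\Psi(Z-y+M-\kappa*B_+).\tag{11}$$

*The size of the queue.* By lemma 7 and Markov's inequality, $|M(t)|\lesssim n^{1/4}+n^{-1/4}V$ w.h.p. for each fixed $t$. By Jensen's inequality the same bound holds for $\int_0^T|M|$. Since $y\in\mathcal Y$, lemma 6 and (4) give $\|(Z-y)^+\|\lesssim\sqrt n$. So (6) and (11) yield

$$(X-y)^+(t)\lesssim\sqrt n+|M(t)|+\int_0^T|M| .$$

Integrating gives $V\lesssim\sqrt n+n^{-1/4}V$, and hence $V\lesssim\sqrt n$. Consequently, for each fixed $t$, w.h.p.

$$|M(t)|+\int_0^T|M|\lesssim n^{1/4},\qquad (X-y)^+(t)\le L,\tag{12}$$

where $L$ is deterministic and $\sqrt n\le L\lesssim\sqrt n$.

*Calls completed after staffing drops.* Just after any call enters service, $B\le y$. So if $B_+(u)>0$ for some $u\in J_i$, then no call entered service in $[t_{i-1},u]$, and $B_+(u)\le B_+(t_{i-1})\le L$.

Put $\beta=4KL/n$. The number of calls arriving in $[t_{i-1},t_{i-1}+\beta]$ with patience above $\beta$ is Poisson with mean at least $2L$, so it exceeds $L$ w.h.p. If $u\ge t_{i-1}+\beta$, all these calls are waiting at $t_{i-1}+\beta$, contrary to (12). Thus $\int_0^TB_+\le p\beta L\lesssim1$, and $\|\kappa*B_+\|\lesssim1$.

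*Comparison.* Let $t\in I_i$ and $s=t+\tau$. The last bound, lemma 6, (5), (11) and (12) give

$$|X(s)-y_i-U_y(s)|\lesssim n^{1/4}.$$

The difference $X(s)-X_t(s)$ is at most the number of arrivals in $[t,s]$, and at least the number of those with $\min(v_j,\pi_j)>\tau$. Both counts are Poisson with means in $[(1-2K\tau)b(t),\,b(t)]$. Hence w.h.p.

$$\big|\,(X_t(s)-y_i)-(U_y(s)-b(t))\,\big|\lesssim n^{1/4}.$$

Lemma 3 now gives $|P_t(y)-\tilde P_t(y)|\lesssim n^{-1/4}$.

Because arrivals are Poisson, $r^i(y)$ is the $\lambda$-weighted average over $J_i$ of the probability that a call arriving at $t$ is answered in time. This probability is within $\theta\tau$ of $P_t(y)$, and $J_i\setminus I_i$ has weight $\lesssim n^{-1/2}$. The bound for $r^i$ follows. □

### 5.2. The main theorem

We first check that the plans of interest lie in $\mathcal Y$.

**Lemma 9.** If $y$ is a plan with $P_t(y)\ge1/4$ for all $t\in I$, or a real vector with $\tilde P_t(y)\ge1/4$ for all $t\in I$, then $y\in\mathcal Y$.

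*Proof.* Let $t\in I_i$ and $s=t+\tau$. By (10) and $\kappa\ge0$, each call, given the earlier ones, is at least as likely to be present as in the infinite-server system. So $X_t(s)$ stochastically dominates a Poisson variable with mean in $[m(s)-b(t),m(s)]$. In the Gaussian model, $U_y(s)\ge m(s)+\Gamma(s)-y_i$. In either case Chebyshev's inequality gives

$$y_i\ge m(s)-b(t)-2\sqrt{m(s)}\ge m(s)-2K^2\sqrt n .$$

By (3), the supremum of $m(t+\tau)$ over $t\in I_i$ is at least $\bar m_i-K^2\sqrt n$. □

**Theorem 10.** Under assumption 1 there is a positive integer $\delta\lesssim n^{1/4}$ with the following properties.

1. Every plan $y$ with $P_t(y)\ge1/2$ for all $t\in I$ lies in the convex set $\mathcal H-\delta\mathbf 1$ and satisfies
$$|r^i(y)-G^i(y)|\lesssim n^{-1/4}\qquad\forall i,$$
where $G^i(y):=\tilde r^i(y+\delta\mathbf 1)$ is nondecreasing and jointly concave on that set.
2. If a plan $y$ misses none of the service targets in (1) and (2) by more than $\varepsilon$, then $y+\delta\mathbf 1\in\mathcal C$. If $y$ is integer and $y-\delta\mathbf 1\in\mathcal C$, then $y$ exceeds all these targets by at least $\varepsilon$.

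*Proof.* Let $\delta$ be the least integer with $e^{-\delta/(8K\sqrt n)}\le1-2K\varepsilon$. Then $\delta\lesssim n^{1/4}$. For $l\le1-1/K$,

$$(1-2K\varepsilon)(1-l+2\varepsilon)\le1-l,\qquad(1-2K\varepsilon)(1-l)\le1-l-2\varepsilon.\tag{13}$$

We begin with part 2. If $y$ misses no target by more than $\varepsilon$, then $y\in\mathcal Y$ by lemma 9. By lemma 8 it violates the constraints defining $\mathcal C$ by at most $2\varepsilon$. Now (9) and (13) give $y+\delta\mathbf 1\in\mathcal C$. If instead $y-\delta\mathbf 1\in\mathcal C$, then (9) and (13) show that $y$ satisfies the constraints defining $\mathcal C$ with slack $2\varepsilon$, and lemmas 9 and 8 apply again.

For part 1, take $l^0=1/2$ and $l^1=\dots=l^p=0$ in part 2 to get $y+\delta\mathbf 1\in\mathcal H$. Theorem 5 gives the properties of $G^i$. By (5), $\|U_{y+\delta\mathbf 1}-U_y\|\lesssim\delta$, so lemma 3 gives $|G^i(y)-\tilde r^i(y)|\lesssim n^{-1/4}$. Lemma 8 completes the proof. □

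By part 2, the plans covered by part 1 include all plans above some $y^0$. Part 1 is therefore the first assertion of conjecture 11 in AEH, up to an error that vanishes with the call volume. The consequence for feasibility can be stated without the Gaussian model.

**Corollary 11.** Under assumption 1, let $z$ be any convex combination of plans that meet the service targets in (1) and (2). Then every plan $y\ge z+2\delta\mathbf 1$ meets them too.

*Proof.* By theorem 10 and convexity, $z+\delta\mathbf 1\in\mathcal C$. Hence $y-\delta\mathbf 1\in\mathcal C$. □

## 6. A cutting plane method

In this section we solve (1) with the floor (2) by simulating the queue itself. The method is given $n$, $K$ and the rounded peak loads $\hat m_i=\lceil\bar m_i\rceil$. It modifies algorithm 1 of AEH with three standard devices. Cuts are taken near the boundary of the feasible set, as in Veinott (1967). Finite differences are averaged so that they estimate the gradient of a smoothed function. The relaxed problem is continuous and has a small quadratic term.

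### 6.1. Generating cuts

The number of agents per period that $y$ lacks is

$$\sigma(y)=\min\{s\in\mathbb R:\ y+s\mathbf 1\in\mathcal C\}.$$

By theorem 5 and lemma 9, $\sigma$ is finite, convex and nonincreasing on all of $\mathbb R^p$. Since $\sigma(y+s\mathbf 1)=\sigma(y)-s$, it is also 1-Lipschitz in the supremum norm.

Choose an integer $R$ with $4K^2\sqrt n\le R\lesssim\sqrt n$ that bounds the left side of (8) with probability at least $1-1/n$. Let $Y=\{y\in\mathbb R^p:\|y-\hat m\|\le R\}$.

**Lemma 12.** If $y\in\mathcal C$, then the coordinatewise minimum $y'=\min(y,\hat m+R\mathbf 1)$ lies in $Y$ and has $\sigma(y')\le1$. Also $|\sigma(\hat m)|\le R+1$.

*Proof.* By lemma 9, $y'\in\mathcal Y$, and so $y'\in Y$. On the event defining $R$, we have $U_{y'}\le\|\Gamma\|-R+\|U_{y'}^+\|\le0$ in every period where $y'\ne y$. Therefore $U_{y'}-(y-y')$ has the same positive part as $U_{y'}$, and by uniqueness it equals $U_y$. It follows that $\tilde P_t(y')\ge\tilde P_t(y)-1/n$ for all $t\in I$, and (9) gives $y'+\mathbf 1\in\mathcal C$.

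Taking $y$ large gives $\sigma(\hat m)\le R+1$, and $\mathcal C\subseteq\mathcal Y$ gives $\sigma(\hat m)\ge-R$. □

To *test* a plan, run $n$ fresh replications. Estimate each $r^i$, and estimate $P_t$ on a grid of mesh $n^{-2}$ in each $I_i$. The plan passes if every estimate meets its target. For an integer $z$ with $\|z-\hat m\|\le2R$, let $\hat\sigma(z)$ be the least integer $s\in[-4R,4R]$ for which $z+s\mathbf 1$ passes, or $4R$ if there is none.

Put $h=\lceil n^{3/8}\rceil$, and let $e_j$ be the $j$th unit vector. Let $q_j(z)$ be the average of $n$ independent copies of

$$h^{-1}\big[\hat\sigma(z+\lceil hu\rceil+he_j)-\hat\sigma(z+\lceil hu\rceil)\big],$$

where $u_j=0$ and the other coordinates of $u$ are independent and uniform on $[0,1]$. Finally, put

$$\gamma=\delta+2+h+2pR(2\delta+5)/h\lesssim n^{3/8}.$$

The cut at $z$ is

$$\hat\sigma(z)+q(z)^T(y-z)\le\gamma.\tag{14}$$

**Lemma 13.** Let $z\in Y$ be integer. With probability at least $1-n^{-2}$, we have $|\hat\sigma(z)-\sigma(z)|\le\delta+1$ and $\|q(z)\|\le2$, and every $y\in Y$ with $\sigma(y)\le1$ satisfies (14).

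*Proof.* Given the arrival times and the earlier calls, a call's departure time has density at most $K$. The expected rate of arrivals and departures together is thus at most $2K^3n$, which bounds the Lipschitz constant of $t\mapsto P_t$ on each $I_i$. The grid therefore causes an error below $\varepsilon/2$. By Bernstein's inequality, all estimates in a test are within $\varepsilon/2$ of their true values, except with probability $e^{-n^{1/3}}$.

Suppose that this holds in all the polynomially many tests used. By theorem 10, a plan that passes has $\sigma\le\delta$, and a plan with $\sigma\le-\delta$ passes. By lemma 12, $|\sigma|\le3R+1$ wherever $\hat\sigma$ is evaluated, so $|\hat\sigma-\sigma|\le\delta+1$ there.

Let $\sigma_h(y)=E\sigma(y+hu)$ with $u$ uniform on $[0,1]^p$. This function is convex and differentiable, and $\sigma-h\le\sigma_h\le\sigma$. With $u_j$ set to zero,

$$\partial_j\sigma_h(z)=h^{-1}E[\sigma(z+hu+he_j)-\sigma(z+hu)].$$

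The quotient being averaged lies in $[-1,0]$. Estimation and rounding change it by at most $2(\delta+2)/h$. By Hoeffding's inequality, sampling $u$ adds at most $1/h$, except with probability $2e^{-2n/h^2}$. So $\|q(z)-\nabla\sigma_h(z)\|\le(2\delta+5)/h\le1$. For $y\in Y$ we obtain

$$\sigma(y)\ge\sigma_h(z)+\nabla\sigma_h(z)^T(y-z)\ge\hat\sigma(z)+q(z)^T(y-z)-\gamma+1.\qquad\square$$

### 6.2. The algorithm

With $\rho=\gamma/(pR^2)$, the relaxed problem is

$$\begin{array}{ll}\min\ c^Tx+\rho\|y-\hat m\|_2^2&\\ \text{subject to}&Ax\ge y,\quad x\ge0,\quad y\in Y,\\ &\text{the cuts generated so far.}\end{array}\tag{15}$$

**Algorithm 1.**

*Initialization.* Set $k\leftarrow1$, with no cuts.

*Step 1.* Find an optimal solution $(x^k,y^k)$ of (15), and put $z^k=\lceil y^k\rceil$.

*Step 2.* Simulate to obtain $\hat\sigma(z^k)$.

*Step 2a.* If $\hat\sigma(z^k)\le3\gamma$, put $y=z^k+\lceil5\gamma\rceil\mathbf 1$. Round up a basic optimal solution of $\min\{c^Tx:Ax\ge y,\ x\ge0\}$, return it together with $y$, and stop.

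*Step 3.* Simulate to obtain $q(z^k)$, add the cut (14) at $z^k$, increase $k$ by one and return to step 1.

**Theorem 14.** Under assumption 1, the following hold with probability at least $1-1/n$.

1. Algorithm 1 stops after $\lesssim n^{3/8}$ iterations. Its running time is polynomial in $n$ and the size of $(A,c)$, counting each random variate as one operation.
2. The returned pair is feasible for (1) and (2), and its cost exceeds the optimal cost of that problem by $\lesssim n^{3/8}$.

*Proof.* With the stated probability, the conclusions of lemma 13 hold in each of the first $n$ iterations that occur. We work on this event.

Let $\varphi(y)=\min\{c^Tx:Ax\ge y,\ x\ge0\}$. It is nondecreasing, and $\varphi(y+s\mathbf 1)\le\varphi(y)+K^2s$ for $s\ge0$. Let $(x^*,y^*)$ be optimal for (1) and (2). By theorem 10, $y^*+\delta\mathbf 1\in\mathcal C$. By lemmas 12 and 13, its truncation satisfies every cut. Hence (15) stays feasible, and

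$$\varphi(y^k)\le c^Tx^*+K^2\delta+\gamma.\tag{16}$$

1. Suppose that iteration $k$ does not stop. The left side of its cut exceeds $3\gamma-2p\ge2\gamma$ at $y^k$, and is at most $\gamma$ at $y^{k+1}$. So $\|y^{k+1}-y^k\|_2\ge\gamma/(2\sqrt p)$.

The new solution is feasible for the previous relaxed problem. By first-order optimality, the optimal value of (15) rises by at least

$$\rho\|y^{k+1}-y^k\|_2^2\ge\gamma^3/(4p^2R^2).$$

All these values lie in an interval of length $2K^2R+\gamma$. Since $\gamma\ge n^{3/8}$, the number of iterations is $\lesssim n^{3/2-9/8}=n^{3/8}$, which is below $n$. Each iteration uses polynomially many replications and one convex quadratic program, which is solvable in polynomial time (Kozlov, Tarasov, and Khachiyan, 1979).

2. The returned plan has $\sigma(y)\le3\gamma+\delta+1-5\gamma\le-\delta$, so it meets all targets by theorem 10. A basic solution has at most $p$ nonzero entries, so rounding costs at most $K^2$. The total cost is at most $\varphi(y^k)+K^2(5\gamma+3)$, and (16) finishes the proof. □

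For fixed $K$, the optimality gap is thus $o(\sqrt n)$, and the service constraints hold exactly.

## 7. Hardness without a floor

In this section we show that (1) alone is hard, however large the call volume. The reason is that a period average lets a plan sacrifice one group of callers in favor of another. The gap below is far larger than the cost of rounding $x$, so it does not come from integrality.

**Theorem 15.** It is NP-hard to approximate the optimal value of (1) to within $n$. This holds for instances with exponential service, $\theta=\tau=0$ and $l^1=\dots=l^p=0.8$ that satisfy assumption 1 and have $n$ polynomial in $p$.

*Proof.* We reduce from minimum vertex cover (Karp, 1972). Take a graph with $\nu$ vertices whose smallest cover has size $\nu^*$. Create two consecutive periods $v',v''$ for each vertex $v$, and one period for each edge.

Let $\beta=1/(Cp^2)$ for a large absolute integer $C$. Set $\mu=1$, $\Delta=1/\beta$, $K=\beta^{-2}$ and $n=\lceil K^{C_0}\rceil$. The background arrival rate is $\beta^2n$. A *burst of size* $a$ adds rate $an/\beta$ on an interval of length $\beta$. The bursts are as follows.

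- Period $v'$ has a burst of size 100, beginning $0.1$ time units before its end.
- Period $v''$ has a burst of size 14.5 at its start and one of size 100 at its midpoint.
- An edge period has a burst of size 212.5 at its midpoint.

Up to $\beta n$, these periods require $80n$, $91.6n$ and $170n$ timely answers. Vertex $v$ has two tours. The first costs 1, is worked by $x_v$ agents, and covers $v'$ and the periods of the edges at $v$. The second costs 20, is worked by $x_v'$ agents, and covers $v''$. We show that the optimal value is

$$(1912\nu+4\nu^*)n+O(p^2\beta n).\tag{17}$$

For large $C$ the error is below $n/2$, so an approximation to within $n$ determines $\nu^*$.

Suppose that a burst in period $i$ begins with $X_0$ calls present and contains $N_0$ arrivals and $D_0$ departures. The number $S$ of timely answers in it satisfies

$$\min(N_0,\,y_i-X_0)\le S\le(y_i-X_0)^++D_0,\qquad ED_0=O(p\beta n).\tag{18}$$

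*Lower bound.* In this part, inequalities hold up to $O(p\beta n)$. By (18), a feasible solution has $x_v\ge y_{v'}\ge80n$ for each vertex and $x_u+x_v\ge170n$ for each edge. We claim that

$$x_v+20x_v'\ge\min\{x_v+1832n,\ 1916n\}.\tag{19}$$

We may assume $x_v\le1916n$. Among the calls arriving in the last $0.1$ time units of $v'$, at most $y_{v'}$ are in service at once during $v'$. The number of them that depart in $v'$ is therefore dominated by a Poisson variable with mean $y_{v'}/10$. Applying (18) to both bursts of $v''$ gives

$$(y_{v''}-100n+y_{v'}/10)^++y_{v''}\ge91.6n .$$

Hence $20y_{v''}\ge\min\{1832n,\ 1916n-y_{v'}\}$, which proves (19).

Each vertex thus costs at least $1912n$. The vertices with $x_v\ge84n$ cost at least $1916n$, and they form a cover.

*Upper bound.* Take a minimum cover. Set $(x_v,x_v')=(90n,91.3n)$ on the cover and $(80n,91.6n)$ elsewhere. These choices cost $1916n$ and $1912n$. Add $C'\beta n$ agents to each tour, round up, and put $y=Ax$.

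Write $X=\int(\lambda-B)+M_0$, where $M_0$ is a martingale. Doob's inequality gives $E\|M_0\|=O(\sqrt{pn})=O(\beta n)$. Let $\bar x$ solve $\bar x'=\lambda-\min(\bar x,y)$ with $\bar x(0)=0$. Since $B\ge\min(X,y)$, the absolutely continuous function $X-M_0-\bar x$ cannot increase while it exceeds $\|M_0\|$. Hence $X\le\bar x+2\|M_0\|$.

Outside bursts, $\bar x'\le\beta^2n-\bar x/4$ as long as $\bar x\le300n$. Every burst of size at least 100 follows a burst-free interval of length $\Delta/3$. By induction, $\bar x\le300n$ always, and $\bar x\le\beta n$ when such a burst begins.

For $v$ in the cover, $\bar x\le100n+2\beta n$ at the end of the burst in $v'$. It then falls at rate at least $(90-\beta^2)n$ while it exceeds $90n$. So $\bar x\le91n+O(\beta n)$ at the start of $v''$.

By (18), a burst of size $a$ beginning at time $t\in J_i$ has $ES\ge\min(an,\,y_i-\bar x(t))-O(\beta n)$, with a constant independent of $C'$. For $v$ in the cover, the two bursts of $v''$ supply $0.3n$ and $91.3n$ timely answers to leading order. In every other period the large burst supplies the required number. A large absolute $C'$, chosen before $C$, absorbs the errors. The solution is feasible, and (17) follows. □

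## 8. Conclusions

We have shown that service levels in the $M(t)/M/s(t)$ queue need not be concave, or even quasiconcave, above any staffing vector. Under assumption 1 they are nevertheless approximately concave over the plans that keep the instantaneous service level at or above one half. Imposing that floor turns a problem that is NP-hard to approximate to within $n$ into one that cutting planes solve to within $o(\sqrt n)$.

Several questions remain. Our constants are not optimized and give no numerical guarantee for a small center, and we do not claim that the exponents $1/4$ and $3/8$ are best possible. Theorem 15 leaves open the complexity of reaching $o(\sqrt n)$ accuracy with a positive floor below $1/2$. The convexity argument needs $f\ge\theta\bar F$, which admits lognormal service times without abandonment but excludes them with it. Finally, our proof does not cover skill-based routing, or waiting time targets that stay fixed as $n$ grows.
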